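# The number of iterations of a greedy algorithm for the transportation problem with random capacities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transportation problem; Greedy algorithm; Average-case analysis; Variance; Mixed subdivision

## ABSTRACT

Consider Liu's greedy algorithm for the transportation problem with $M$ warehouses and $N$ demand locations. The costs and demands are arbitrary, the total demand is $D$, and a total capacity $K\ge D$ is split among the warehouses uniformly at random. We show that the expected number of iterations is at most $(M-1)ND/K$, and that this bound is best possible. For fixed $M\ge4$ and fixed $D/K$, we also determine the largest possible order of every integer moment. In particular, the largest possible variance has order $N^3$.

## 1. Introduction

Consider a set $\mathcal M=\{1,\dots,M\}$ of $M\ge2$ warehouses and a set $\mathcal N=\{1,\dots,N\}$ of demand locations. Warehouse $i$ has capacity $k_i\ge0$, location $j$ has demand $d_j>0$, and a unit shipped from $i$ to $j$ costs $c_{ij}\ge0$. Denote $K=\sum_i k_i$ and $D=\sum_j d_j$, and assume $K\ge D$. The transportation problem is

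$$
\min_{x\ge0}\ \sum_{i,j}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_j x_{ij}\le k_i\ \ \forall i\in\mathcal M,\qquad \sum_i x_{ij}\ge d_j\ \ \forall j\in\mathcal N. \tag{1}
$$

Liu [8] writes its dual as

$$
\max_{\mathbf u\ge\mathbf 0}\ f(\mathbf u),\qquad f(\mathbf u)=-\sum_i k_iu_i+\sum_j d_j\min_i\{c_{ij}+u_i\}, \tag{2}
$$

and solves it by repeatedly raising the set of coordinates with the largest increment. She shows that one iteration takes polynomial time, and remarks that the uniqueness of the direction reduces the variance of the computational time. She does not bound the number $T$ of iterations. The capacities enter (2) only through a linear term, which suggests a question: if the costs and demands are fixed and only the capacities vary, how large can the mean and the variance of $T$ be?

The algorithm is a steepest dual ascent method of the kind introduced by Hassin [6] and studied for L-concave functions by Fujishige et al. [5]. For integer data and a suitable tie-breaking rule, a bound of Shioura [10] gives $T\le MD$ (see also Baldwin et al. [1]), which depends on the size of the numbers. The closely related primal-dual and successive shortest path methods can take exponentially many steps (Zadeh [11]). Brunsch et al. [2] show that the latter is fast when all costs are independent, with densities on $[0,1]$ bounded by $\phi$. For problem (1), their bound is $O(MN(M+N)\phi)$ expected steps. Dadush and Hähnle [4] bound the length of shadow simplex paths after perturbing the whole objective vector, which in the dual of (1) includes all the demands. Neither analysis applies when only the capacities are random.

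In this paper the capacity vector is uniformly distributed, subject to its total being $K$. We prove that
$$\sup_{c,d}\ \mathbb E[T]=(M-1)\,N\,D/K$$
for all $M$, $N$, $D$ and $K$. For fixed $M\ge4$ and fixed $D/K$, we then show that the worst case over generic capacities has order $N^{\lfloor M/2\rfloor}$. We also give a tail bound that is tight, up to a constant factor, from $N$ iterations up to a constant fraction of this worst case. The largest $p$th moment has order $N^{p+\lfloor p^2/4\rfloor}$ for integers $1\le p<2\lfloor M/2\rfloor$. To our knowledge, neither the mean nor the higher moments have been bounded in this model before.

## 2. The mean number of iterations

For a vector $\mathbf y$ and a set $\mathcal A$ of indices, denote $y(\mathcal A)=\sum_{i\in\mathcal A}y_i$. Let $\mathbf e_{\mathcal A}$ be the indicator vector of $\mathcal A$, and let $\mathbf e_i=\mathbf e_{\{i\}}$. Denote $I_j(\mathbf u)=\arg\min_i\{c_{ij}+u_i\}$. As in [8], define
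$$\sigma_{\mathbf u}(\mathcal A)=\{j\in\mathcal N\mid I_j(\mathbf u)\subseteq\mathcal A\},\qquad \Delta_{\mathbf u}(\mathcal A)=d(\sigma_{\mathbf u}(\mathcal A))-k(\mathcal A).$$

**Algorithm 1** (Liu [8]). (1) Set $\mathbf u=\mathbf 0$.

(2) While $\max_{\mathcal A}\Delta_{\mathbf u}(\mathcal A)>0$, take a maximizer $\mathcal A$ and replace $\mathbf u$ by $\mathbf u+\lambda\mathbf e_{\mathcal A}$, where $\lambda=\sup\{\lambda'\ge0\mid\sigma_{\mathbf u+\lambda'\mathbf e_{\mathcal A}}(\mathcal A)=\sigma_{\mathbf u}(\mathcal A)\}$.

In [8] the step length is printed without the argument of $\sigma$. We evaluate $\sigma$ at the chosen set, which agrees with Example 2 there. A positive increment forces $\mathcal A\ne\mathcal M$ and $\sigma_{\mathbf u}(\mathcal A)\ne\emptyset$, so $0<\lambda<\infty$.

Unless stated otherwise, probabilities refer to $\mathbf k$ uniform on the simplex $\Sigma_K=\{\mathbf k\ge\mathbf 0\mid k(\mathcal M)=K\}$, and volumes are $(M-1)$-dimensional. Call $\mathbf k$ *generic* if $k(\mathcal A)-k(\mathcal B)\ne d(\mathcal J)-d(\mathcal J')$ for all distinct $\mathcal A,\mathcal B\subsetneq\mathcal M$ and all $\mathcal J,\mathcal J'\subseteq\mathcal N$. Almost every $\mathbf k$ is generic, and then the set chosen in each iteration is unique.

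We first convert the run of the algorithm into a parametric problem. For $\theta\ge0$, let
$$f_\theta(\mathbf u)=f(\mathbf u)-\theta\max_i u_i+(K-D+\theta)\min_i u_i,\qquad \mathbf u\in\mathbb R^M.$$
This function is concave and does not change when a constant is added to all coordinates. Introduce two artificial locations $\top$ and $\bot$ with
$$I_\top(\mathbf u)=\arg\max_i u_i,\quad d_\top=-\theta,\qquad I_\bot(\mathbf u)=\arg\min_i u_i,\quad d_\bot=K-D+\theta,$$
and denote $\bar{\mathcal N}=\mathcal N\cup\{\top,\bot\}$. Let $G(\mathbf u)$ be the bipartite graph on $\mathcal M$ and $\bar{\mathcal N}$ that joins each $j$ to $I_j(\mathbf u)$.

Call $\mathbf u$ a *vertex* if $\min_i u_i=0$ and $G(\mathbf u)$ is connected. A vertex is determined by its graph, so the set of vertices is finite. This set depends only on the costs. Define the *cell* of $\mathbf u$ as
$$P_\theta(\mathbf u)=\sum_{j\in\bar{\mathcal N}}d_j\operatorname{conv}\{\mathbf e_i\mid i\in I_j(\mathbf u)\}.$$
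Thus $\mathbf k\in P_\theta(\mathbf u)$ if and only if there are shipments $x_{ij}$ on the edges of $G(\mathbf u)$, each zero or of the sign of $d_j$, such that

$$\sum_i x_{ij}=d_j\ \ \forall j\in\bar{\mathcal N},\qquad \sum_{j\in\bar{\mathcal N}}x_{ij}=k_i\ \ \forall i\in\mathcal M. \tag{3}$$

Apart from the artificial terms, these are the cells of the usual mixed subdivision of a dilated simplex (Santos [9]). Finally, denote $\Theta=\{d(\mathcal J)-k(\mathcal A)\mid\mathcal J\subseteq\mathcal N,\ \mathcal A\subseteq\mathcal M\}$. All lemmas are proved in the Appendix.

**Lemma 1.** (1) $\mathbf u$ maximizes $f_\theta$ if and only if $\mathbf k\in P_\theta(\mathbf u)$.

(2) For fixed $\theta$, the cells of two distinct vertices meet in a set of volume zero.

(3) If $\mathbf k$ is generic and $\theta\notin\Theta$, then $f_\theta$ has at most one maximizer with $\min_i u_i=0$, and such a maximizer is a vertex.

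Let $\mathbf u^0=\mathbf 0,\mathbf u^1,\dots,\mathbf u^T$ be the iterates. Let $\mathcal A_n$ be the set used in iteration $n$, and let $\delta_n=\Delta_{\mathbf u^{n-1}}(\mathcal A_n)$. Set $\delta_0=D$ and $\delta_{T+1}=0$. The next lemma describes the run. Its first two parts are versions of known monotonicity properties; compare [2,5].

**Lemma 2.** Let $\mathbf k$ be generic.

(1) $T$ is finite and $\delta_0>\delta_1>\dots>\delta_{T+1}$. Each $\mathbf u^n$ is a vertex and maximizes $f_\theta$ for all $\theta\in[\delta_{n+1},\delta_n]$.

(2) $I_\top(\mathbf u^n)=I_\top(\mathbf u^{n-1})\cap\mathcal A_n$ and $I_\bot(\mathbf u^n)=I_\bot(\mathbf u^{n-1})\setminus\mathcal A_n$ for $1\le n\le T$.

(3) A sufficiently small change of the costs does not decrease $T$.

We now bound the mean. As in [2], we count breakpoints in short parameter intervals, and as in [4], we compare the measures of disjoint shifted sets. Here the cells can be arbitrarily thin, so we enlarge them by adding $\epsilon$ to one demand and to the total capacity.

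**Theorem 1.** Let $\mathbf k$ be uniform on $\Sigma_K$, where $K\ge D$. For all costs and demands,
$$\mathbb E[T]\le(M-1)\,N\,D/K.$$
For all $M$, $N$, $D$ and $K$, the right side is the supremum of $\mathbb E[T]$ over the costs and demands.

**Proof.** For each vertex $\mathbf u$, fix a simple path from $\top$ to $\bot$ in $G(\mathbf u)$. If $j\in\mathcal N$ lies on it, let $a_j(\mathbf u)$ and $b_j(\mathbf u)$ be the warehouses just before and just after $j$. Otherwise, fix any $b_j(\mathbf u)\in I_j(\mathbf u)$. These choices do not depend on $\mathbf k$.

Consider iteration $n$. By Lemma 2(2), the first warehouse on the path of $\mathbf u^n$ is in $\mathcal A_n$ and the last one is not. Hence some $j\in\mathcal N$ on the path has $a_j(\mathbf u^n)\in\mathcal A_n$ and $b_j(\mathbf u^n)\notin\mathcal A_n$. *Charge* the iteration to the first such $j$.

The locations adjacent to $\mathcal A_n$ in $G(\mathbf u^n)$ are $\top$ and the members of $\sigma_{\mathbf u^{n-1}}(\mathcal A_n)$. Also $I_\top(\mathbf u^n)\subseteq\mathcal A_n$. Therefore every $\mathbf y\in P_\theta(\mathbf u^n)$ satisfies

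$$y(\mathcal A_n)\le d(\sigma_{\mathbf u^{n-1}}(\mathcal A_n))-\theta=k(\mathcal A_n)+\delta_n-\theta. \tag{4}$$

Fix $j\in\mathcal N$, $\theta\in(0,D)$ and $\epsilon>0$. For almost every $\mathbf k$ there is a unique $n\ge0$ with $\delta_{n+1}<\theta<\delta_n$. Denote $\mathbf u(\mathbf k)=\mathbf u^n$, so that $\mathbf k\in P_\theta(\mathbf u(\mathbf k))$. Let $\mathcal R_\theta$ be the set of $\mathbf k$ for which $n\ge1$, iteration $n$ is charged to $j$, and $\delta_n<\theta+\epsilon$. Define
$$\Phi(\mathbf k)=\mathbf k+\epsilon\,\mathbf e_{b_j(\mathbf u(\mathbf k))}\ \text{ on }\Sigma_K,\qquad \Psi(\mathbf k)=\mathbf k+\epsilon\,\mathbf e_{a_j(\mathbf u(\mathbf k))}\ \text{ on }\mathcal R_\theta.$$
Both maps take values in $\Sigma_{K+\epsilon}$. On the set where $\mathbf u(\mathbf k)=\mathbf u$, both are translations with images in
$$P_\theta(\mathbf u)+\epsilon\operatorname{conv}\{\mathbf e_i\mid i\in I_j(\mathbf u)\}.$$
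This is the cell of $\mathbf u$ after $d_j$ and $K$ are both increased by $\epsilon$. By Lemma 1(2), images belonging to different vertices overlap in volume zero.

The two images belonging to one vertex are disjoint. Indeed, suppose that $\Psi(\mathbf k)=\Phi(\mathbf k')$ and $\mathbf u(\mathbf k)=\mathbf u(\mathbf k')$, and take $\mathcal A_n$ and $\delta_n$ from the run for $\mathbf k$. Then
$$k'(\mathcal A_n)=k(\mathcal A_n)+\epsilon>k(\mathcal A_n)+\delta_n-\theta,$$
which contradicts (4). It follows that $\operatorname{vol}\Sigma_K+\operatorname{vol}\mathcal R_\theta\le\operatorname{vol}\Sigma_{K+\epsilon}$, that is,

$$\Pr(\mathcal R_\theta)\le(1+\epsilon/K)^{M-1}-1. \tag{5}$$

Integrating over $\theta\in(0,D)$ gives
$$\mathbb E\sum_{n\text{ charged to }j}\min\{\epsilon,\ \delta_n-\delta_{n+1}\}\le D\big[(1+\epsilon/K)^{M-1}-1\big].$$
Divide by $\epsilon$ and let $\epsilon\to0$. By monotone convergence, the expected number of iterations charged to $j$ is at most $(M-1)D/K$. Summing over $j$ proves the bound. Example 1 shows that it is the supremum. $\square$

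**Example 1.** Let $c_{ij}=ij$ and $d_N=D-\eta$, and let the other demands sum to a small $\eta$, with $\eta=0$ if $N=1$. Suppose that $k_i>\eta$ for all $i$. Let $m$ be the number of indices $i$ with $k_1+\dots+k_i<D-\eta$.

Suppose that for some $i\le m$ and $g\in\{0,\dots,N-1\}$, the gap $u_l-u_{l+1}$ equals $N$ for $l<i$, equals $g$ for $l=i$, and equals $0$ for $l>i$. Let $\mathcal A=\{1,\dots,i\}$. Then $I_N(\mathbf u)=\mathcal A$ and $\sigma_{\mathbf u}(\mathcal A)=\{g+1,\dots,N\}$, so $\Delta_{\mathbf u}(\mathcal A)>0$. A set not containing $\mathcal A$ has nonpositive increment. A proper superset of $\mathcal A$ gains at most $\eta$ in demand and loses more in capacity. So the algorithm raises $\mathcal A$, and the step increases $g$ by one.

Starting from $\mathbf u=\mathbf 0$, this gives $T\ge mN$. The first $M-1$ partial sums of $\mathbf k$ are the order statistics of $M-1$ uniform points in $[0,K]$. Hence $\mathbb E[T]\to(M-1)ND/K$ as $\eta\to0$.

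The same proof gives a smoothed bound near any feasible instance.

**Corollary 1.** Let $\mathbf k^0\ge\mathbf 0$ satisfy $k^0(\mathcal M)\ge D$, and obtain $\mathbf k$ by adding independent exponential variables of mean $\mu$ to its coordinates. Then $\mathbb E[T]\le ND/\mu$ for all costs and demands.

**Proof.** Apply $\Phi$ and $\Psi$ on all the simplices $\Sigma_K$ with $K\ge D$ at once. They preserve $M$-dimensional volume, and their images overlap in a null set. The density $h$ of $\mathbf k$ satisfies $h(\mathbf k+\epsilon\mathbf e_i)\ge e^{-\epsilon/\mu}h(\mathbf k)$. Hence $e^{-\epsilon/\mu}(1+\Pr(\mathcal R_\theta))\le1$. Use this in place of (5). $\square$

## 3. The tail and the variance

Scaling $\mathbf k$ and $\mathbf d$ together does not change the iterates, so in the lemmas and proofs we take $K=1$. Denote $r=\lfloor M/2\rfloor$. The letter $C$ stands for constants that depend only on $M$, and $\gamma$ for positive constants that depend only on $M$ and $D/K$. Their values may change from line to line.

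Suppose first that the costs are linearly independent over the rationals. Then $G(\mathbf u)$ is a tree for every vertex $\mathbf u\ne\mathbf 0$. Indeed, $I_\top(\mathbf u)\cap I_\bot(\mathbf u)=\emptyset$, so any cycle passes through $\mathcal N$. Adding the differences of $\mathbf u$ around it would give a linear relation among the costs.

A *tie* of $\mathbf u$ is a triple $(j,a,b)$ with $j\in\bar{\mathcal N}$, $a=\min I_j(\mathbf u)$ and $b\in I_j(\mathbf u)\setminus\{a\}$. The *weight* of a triple is $d_j$ if $j\in\mathcal N$, and $1$ otherwise. A nonzero vertex has $M-1$ ties, and their pairs $\{a,b\}$ form a spanning tree on $\mathcal M$. Each tie fixes $u_a-u_b$, so the ties determine the vertex. Denote their weights by $w_1(\mathbf u)\le\dots\le w_{M-1}(\mathbf u)\le1$.

The next lemma shows that a long run must use vertices with many small weights, and that such vertices are rarely visited.

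**Lemma 3.** Let the costs be linearly independent over the rationals. In (1) and (2), let $\mathbf k$ be generic.

(1) Partition $\mathcal M$ into $g$ classes. A set of iterates whose pairwise differences are constant on each class has at most $CN^{\lfloor g/2\rfloor}$ members.

(2) For $1\le m<r$ and $\eta>0$, at most $CN^m/\eta$ nonzero iterates satisfy $w_{2m+1}\ge\eta$.

(3) A vertex $\mathbf u\ne\mathbf 0$ is an iterate with probability at most $C\,w_2(\mathbf u)\cdots w_{M-1}(\mathbf u)$.

For the lower bound we nest bridge networks, following Zadeh [11] and Klimm and Warode [7]. The flow across each bridge oscillates many times, a phenomenon also noted by Cominetti et al. [3]. What we need in addition is the volume of the set of capacities on which all the oscillations occur.

**Lemma 4.** Let $N\ge8M$ and $2\le m\le r$, and let $\nu_1,\dots,\nu_m$ be positive integers not exceeding $N/(4M)$. Denote $W_1=D/(4m)$ and $W_{q+1}=W_q/(2\nu_q)$. There are costs and $N$ demands of total $D$ such that
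$$\Pr(T\ge\nu_1\cdots\nu_m)\ge\gamma\prod_{q=1}^{m-1}W_qW_{q+1}.$$

**Theorem 2.** Fix $M\ge4$ and $D/K\in(0,1]$, and let $\mathbf k$ be uniform on $\Sigma_K$. Define
$$Q(\tau)=\frac N\tau\prod_{l=2}^{r}\min\Big\{1,\frac{N^l}{\tau}\Big\}^2.$$

(1) For all costs and demands, $T\le CN^r$ whenever $\mathbf k$ is generic, and $\Pr(T\ge\tau)\le C\,Q(\tau)$ for all $\tau>0$.

(2) For each $\tau$ with $N\le\tau\le(N/(8M))^r$, there are costs and demands with $\Pr(T\ge\tau)\ge\gamma\,Q(\tau)$.

**Proof.** (1) Assume first that the costs are linearly independent over the rationals. Lemma 3(1) with singleton classes gives $T\le CN^r$.

Let $\eta_m=C_1N^m/\tau$ for $1\le m<r$. Call a nonzero vertex *light* if $w_{2m+1}<\eta_m$ for all these $m$. By Lemma 3(2), we can choose $C_1$, depending only on $M$, so that at most $\tau/2$ nonzero iterates are not light. If $T\ge\tau$, then at least $T/2$ iterates are light.

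There are at most $CN$ triples in $\bar{\mathcal N}\times\mathcal M\times\mathcal M$, and their total weight is at most $C$. Let $S(\eta)$ be the total weight of the triples of weight less than $\eta$. Then

$$S(\eta)\le C\min\{1,N\eta\}. \tag{6}$$

Now sum Lemma 3(3) over the light vertices, listing the ties of each in order of weight. The first tie has at most $CN$ choices. The ties in positions $2m$ and $2m+1$ each contribute a factor of at most $S(\eta_m)$. If $M$ is odd, one more tie contributes at most $C$. Hence

$$\mathbb E\big[T\,\mathbf 1\{T\ge\tau\}\big]\le CN\prod_{m=1}^{r-1}S(C_1N^m/\tau)^2. \tag{7}$$

The right side does not depend on the costs, and linearly independent costs are dense. By Lemma 2(3) and Fatou's lemma, both (7) and the bound $T\le CN^r$ therefore hold for all costs. Dividing (7) by $\tau$ and using (6) proves the tail bound.

(2) The range of $\tau$ forces $N\ge8M$. Let $\nu=\lfloor N/(4M)\rfloor\ge N/(8M)$, and choose $m$ with $\nu^{m-1}<\tau\le\nu^m$. Then $2\le m\le r$. Apply Lemma 4 with $\nu_1=\lceil\tau/\nu^{m-1}\rceil$ and $\nu_2=\dots=\nu_m=\nu$. We have $\nu_1\cdots\nu_m\ge\tau$, and $W_q\ge\gamma N^{m+1-q}/\tau$ for $2\le q\le m$. Thus
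$$\Pr(T\ge\tau)\ge\gamma\,W_m\prod_{q=2}^{m-1}W_q^2\ge\gamma\,\frac N\tau\prod_{l=2}^{m-1}\Big(\frac{N^l}\tau\Big)^2\ge\gamma\,Q(\tau).\qquad\square$$

Note that $Q(N^m)=N^{-(m-1)^2}$ for integers $1\le m\le r$. This determines the moments.

**Corollary 2.** In the setting of Theorem 2, fix an integer $p\ge2$ and let $m=\min\{\lfloor p/2\rfloor+1,r\}$. As $N\to\infty$,
$$\sup_{c,d}\ \mathbb E[T^p]\ \text{ has order }\ N^{pm-(m-1)^2}.$$
The exponent equals $p+\lfloor p^2/4\rfloor$ when $p<2r$. In particular, $\sup_{c,d}\operatorname{Var}(T)$ has order $N^3$.

**Proof.** For the lower bound, take $\tau=(N/(8M))^m$ in Theorem 2(2) and use $Q(\tau)\ge Q(N^m)$.

For the upper bound, first let $p<2r$ and write
$$\mathbb E[T^p]=(p-1)\int_0^\infty\tau^{p-2}\,\mathbb E\big[T\,\mathbf 1\{T\ge\tau\}\big]\,d\tau.$$
List the $2r-2$ factors in (7) as $S(\eta_1),S(\eta_1),S(\eta_2),S(\eta_2),\dots$. Keep the first, bound the next $p-2$ using $S(\eta_l)\le CN^{l+1}/\tau$, and bound the rest by $C$. The powers of $\tau$ cancel. Each triple contributes exactly $C_1N$ to $\int_0^\infty S(C_1N/\tau)\,d\tau$, so this integral is at most $CN^2$. The resulting exponent of $N$ is
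$$\sum_{l=1}^p(\lfloor l/2\rfloor+1)=p+\lfloor p^2/4\rfloor=pm-(m-1)^2.$$
For $p\ge2r$, use $T^p\le(CN^r)^{p-2r+1}T^{2r-1}$. The claim on the variance follows because $\mathbb E[T]^2\le CN^2$ by Theorem 1. $\square$

This paper shows that random capacities alone make the greedy algorithm fast on average, whatever the costs and demands. A unique direction in each iteration does not, however, make the number of iterations concentrated. With four warehouses the standard deviation can already have order $N^{3/2}$, while the mean is at most $3N$. The constants in Section 3 depend on $M$, and we do not know whether the variance is bounded by a polynomial in $M$ and $N$ jointly.

## Appendix

**Proof of Lemma 1.** (1) The function $F_\theta(\mathbf u)=f_\theta(\mathbf u)+\mathbf k\cdot\mathbf u$ is concave and depends on $\mathbf k$ only through $K$. By the sum rule, its set of supergradients at $\mathbf u$ is $P_\theta(\mathbf u)$. The claim follows.

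(2) A common supergradient $\mathbf y$ at $\mathbf u$ and $\mathbf u'$ satisfies $\mathbf y\cdot(\mathbf u-\mathbf u')=F_\theta(\mathbf u)-F_\theta(\mathbf u')$. For distinct vertices, $\mathbf u-\mathbf u'$ is not a constant vector. So this equation cuts out a set of volume zero in the hyperplane $y(\mathcal M)=K$.

(3) Let $\mathbf u$ be a maximizer, and suppose that $G(\mathbf u)$ has a component not containing $\bot$. Let $\mathcal A$ be its set of warehouses, so that $\emptyset\ne\mathcal A\ne\mathcal M$, and let $\mathcal J$ be its set of locations in $\mathcal N$. By (3), either $k(\mathcal A)=d(\mathcal J)$ or $k(\mathcal A)=d(\mathcal J)-\theta$. The first case contradicts genericity, and the second contradicts $\theta\notin\Theta$.

Hence every maximizer with minimum coordinate zero is a vertex. If there were two, the segment between them would give infinitely many vertices after subtracting constants. $\square$

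**Proof of Lemma 2.** (1) and (2). The derivative of $f_\theta$ at $\mathbf u$ in a direction $\mathbf z$ is
$$\sum_{j\in\mathcal N\cup\{\bot\}}d_j\min_{i\in I_j(\mathbf u)}z_i-\theta\max_{i\in I_\top(\mathbf u)}z_i-\mathbf k\cdot\mathbf z.$$
Adding a constant, we may assume $\mathbf z\ge\mathbf 0$. This derivative is then the integral over $\alpha>0$ of the derivatives in the directions $\mathbf e_{\{i\mid z_i>\alpha\}}$. So $\mathbf u$ maximizes $f_\theta$ if and only if, for all $\mathcal B\subseteq\mathcal M$,

$$\Delta_{\mathbf u}(\mathcal B)\le\theta\,\mathbf 1\{\mathcal B\cap I_\top(\mathbf u)\ne\emptyset\}-(K-D+\theta)\,\mathbf 1\{I_\bot(\mathbf u)\subseteq\mathcal B\}. \tag{8}$$

This holds for $\mathbf u=\mathbf 0$ and $\theta=D$. The right side equals $\theta$ if $\mathcal B$ meets $I_\top(\mathbf u)$ and does not contain $I_\bot(\mathbf u)$. Otherwise it is nonpositive and nonincreasing in $\theta$.

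Suppose that (8) holds for $\mathbf u$ and $\theta$, and let $\delta=\max_{\mathcal B}\Delta_{\mathbf u}(\mathcal B)\ge0$. Then $\delta\le\theta$, and (8) holds for every parameter in $[\delta,\theta]$. If $\delta>0$, the chosen set $\mathcal A$ must meet $I_\top(\mathbf u)$ and not contain $I_\bot(\mathbf u)$. This gives part (2) for the step.

During the step, $f$ grows at rate $\delta$, $\max_i u_i$ grows at rate $1$, and $\min_i u_i$ stays zero. So $f_\delta$ is constant, and the new point $\mathbf u'$ satisfies (8) with parameter $\delta$. The next increment is therefore at most $\delta$. By genericity, equality would require the same set $\mathcal A$, but $\sigma_{\mathbf u'}(\mathcal A)\subsetneq\sigma_{\mathbf u}(\mathcal A)$.

Hence the increments strictly decrease within the finite set $\Theta$, and the algorithm stops. Also $\delta_1<D$, because generic capacities are positive. Applying Lemma 1(3) with $\theta\in(\delta_{n+1},\delta_n)\setminus\Theta$ shows that $\mathbf u^n$ is a vertex.

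(3) The function $V(\theta)=\max_{\mathbf u}f_\theta(\mathbf u)$ has slope $-\max_i u_i^n$ on $[\delta_{n+1},\delta_n]$, and these slopes are distinct. So $V$ has exactly $T$ breakpoints in $(0,D)$. They lie in $\Theta$, which does not depend on the costs. A breakpoint is a strict inequality among the values of $V$ at three consecutive points of $\Theta$. These values are continuous in the costs, so every breakpoint survives a small change. $\square$

**Proof of Lemma 3.** (1) Take $s\in I_\top(\mathbf u^T)$ and $t\in I_\bot(\mathbf u^T)$. By Lemma 2(2), $s$ is raised in every iteration and $t$ in none. So the difference $\mathbf z$ between a later and an earlier iterate satisfies

$$z_s\ge z_i\ge z_t\ \ \forall i\in\mathcal M,\qquad z_s>z_t. \tag{9}$$

We use induction on $g$. Let $\mathcal U$ and $\mathcal V$ be the classes of $s$ and $t$. If $\mathcal U=\mathcal V$, then by (9) the given set has at most one member. This covers $g=1$.

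Otherwise, list the given iterates in order. By (9), $u_a-u_i$ is monotone along the list whenever $a\in\mathcal U\cup\mathcal V$. The list therefore splits into at most $CN$ blocks, in each of which every quantity
$$u_a-u_i,\qquad c_{aj}+u_a-c_{ij}-u_i\qquad(a\in\mathcal U\cup\mathcal V,\ i\in\mathcal M,\ j\in\mathcal N)$$
stays positive, stays zero or stays negative.

Consider a block with at least two members. The graph of its first member is connected, so some location is adjacent to both a warehouse $a\in\mathcal U$ and a warehouse $i\notin\mathcal U$. The corresponding quantity is zero throughout the block. Hence $z_i=z_s$ for all differences $\mathbf z$ within the block. Likewise, $z_{i'}=z_t$ for some $i'\notin\mathcal V$.

By (9), $\mathcal U$, $\mathcal V$ and the classes of $i$ and $i'$ are four distinct classes. Merge $\mathcal U$ with the class of $i$, and $\mathcal V$ with the class of $i'$. By induction, the block has at most $CN^{\lfloor g/2\rfloor-1}$ members. Summing over the blocks proves the claim.

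(2) We may assume $\eta\le1$ and $T\ge1$. For $n\ge1$ and $\theta\in[\delta_{n+1},\delta_n]$, let $x(\theta)$ be the solution of (3) supported on the tree $G(\mathbf u^n)$. Up to sign, the shipment on an edge is the total capacity minus the total demand on one side of that edge. So $x(\theta)$ is unique, and each entry has slope $0$ or $\pm1$ in $\theta$.

At $\theta=\delta_n$ with $n\ge2$, the midpoint of $\mathbf u^{n-1}$ and $\mathbf u^n$ also maximizes $f_\theta$. Its graph is contained in both trees, so the two definitions of $x(\delta_n)$ agree. Thus each $x_{ij}$ is $1$-Lipschitz on $[0,\delta_1]$.

Divide $[0,\delta_1]$ into at most $3M/\eta$ intervals of length at most $\eta/(2M)$. Fix one interval, and consider the nonzero iterates $\mathbf u^n$ with $\delta_n$ in it. At its left endpoint, each $j\in\mathcal N$ with $d_j\ge\eta$ receives at least $\eta/M$ from some warehouse $h(j)$. This shipment stays positive on the interval, so $h(j)\in I_j(\mathbf u^n)$ for all these iterates.

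Suppose that $a=h(j)$ and that some $b\ne a$ lies in $I_j(\mathbf u^n)$ for one of these iterates. Then every $j'\in\mathcal N$ with $d_{j'}\ge\eta$ and $h(j')=a$ satisfies
$$c_{bj'}-c_{aj'}\ge u_a^n-u_b^n=c_{bj}-c_{aj}.$$
Since the costs are linearly independent, the pair $(a,b)$ determines $j$. So only $C$ different ties of weight at least $\eta$ occur among these iterates.

An iterate with $w_{2m+1}\ge\eta$ has at least $M-1-2m$ of these ties. Any $M-1-2m$ ties of an iterate form a forest on $\mathcal M$ with $2m+1$ components, and fix the differences within each component. By part (1), at most $CN^m$ iterates share them. Summing over the choices of ties and over the intervals proves the claim.

(3) Denote $i(j)=\min I_j(\mathbf u)$. If $\mathbf u$ is an iterate, then (3) holds for some $\theta\in[0,D]$, and hence
$$\mathbf k=\sum_{j\in\bar{\mathcal N}}d_j\mathbf e_{i(j)}+\sum_{\text{ties }(j,a,b)}x_{bj}(\mathbf e_b-\mathbf e_a).$$
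The first sum is a fixed vector plus $\theta(\mathbf e_{i(\bot)}-\mathbf e_{i(\top)})$. Each $|x_{bj}|$ is at most the weight of its tie. So $\mathbf k$ lies in a fixed sum of $M$ segments, of lengths at most $C,Cw_1,\dots,Cw_{M-1}$. The volume of this sum is the total volume of the $M$ parallelepipeds obtained by omitting one segment. Each has volume at most $Cw_2\cdots w_{M-1}$. $\square$

**Proof of Lemma 4.** *The instance.* Name $2m$ of the warehouses $s_1,t_1,\dots,s_m,t_m$. Call $s_q$ and $t_q$ *inner* if $q\ge2$, and call the unnamed warehouses *spare*. Let $L_q=N^{m-q}$ for $0\le q\le m$.

A *family of level* $q$ consists of $2\nu_q$ locations, numbered from $1$, each with demand $W_{q+1}$. Its total demand is $W_q$. Its $j$th location has a *first* warehouse, at cost $0$, and a *second* warehouse, at cost $jL_q$. We use the following families.

| Family | First warehouse | Second warehouse |
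|---|---|---|
| Entering, level $q<m$ | $s_q$ | $s_{q+1}$ for odd $j$, $t_{q+1}$ for even $j$ |
| Leaving, level $q<m$ | $t_{q+1}$ for odd $j$, $s_{q+1}$ for even $j$ | $t_q$ |
| Level $m$ | $s_m$ | $t_m$ |

The single family of level $m$ counts as both entering and leaving. The families use at most $N/2$ locations and at most $(2m-1)W_1$ demand. Give the remaining demand to the remaining locations. Each of these has an inner first warehouse, at cost $0$, and no second warehouse. Arrange them so that each inner warehouse is first for at least $W_1$ of this demand. All unspecified costs equal $L_0$.

*The capacities.* Let $\xi_i$ be the total demand whose first warehouse is $i$, minus $k_i$. Set $z_m=0$, and for $q<m$ define
$$z_q=\sum_{l>q}(\xi_{s_l}+\xi_{t_l}),\qquad \zeta_q=\xi_{s_{q+1}}-\frac{z_q}2,\qquad \omega_q(y)=\operatorname{dist}(y,\,2W_{q+1}\mathbb Z).$$
Let $\mathcal E$ be the set of $\mathbf k$ with $k(\mathcal M)=1$ such that $0\le k_i\le W_1/(2M)$ for $i=s_1$ and for all spare $i$, and such that for all $q<m$,

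$$0\le z_q\le\frac{W_q}2,\qquad \omega_q(z_q)\le\frac{W_{q+1}}4,\qquad -\frac{3W_{q+1}}8\le\zeta_q\le-\frac{W_{q+1}}8. \tag{10}$$

On $\mathcal E$, both $\xi_{s_{q+1}}=\zeta_q+z_q/2$ and $\xi_{t_{q+1}}=z_q/2-z_{q+1}-\zeta_q$ are at most $W_1$. So the inner capacities are nonnegative. They sum to $D-W_1-z_1$, so $k_{t_1}>0$. Hence $\mathcal E\subseteq\Sigma_1$.

The map from the inner capacities to $(z_q,\zeta_q)_{q<m}$ is an affine bijection whose linear part depends only on $m$. Conditions (10) allow a set of length $W_q/8$ for $z_q$ and a set of length $W_{q+1}/4$ for $\zeta_q$. Therefore
$$\Pr(\mathcal E)\ge\gamma\prod_{q<m}W_qW_{q+1}.$$

Fix a generic $\mathbf k\in\mathcal E$ and indices $j_q\in\{1,\dots,\nu_q\}$ for $1\le q\le m$. We construct a nonzero iterate from which $(j_1,\dots,j_m)$ can be recovered. This will prove $T\ge\nu_1\cdots\nu_m$.

*The shipments.* We first find numbers $y_q\in\big((j_q-1)W_{q+1},\,j_qW_{q+1}\big)\subseteq(0,W_q/2)$ such that

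$$y_{q+1}=\zeta_q+\tfrac12\big[\omega_q(y_q)+\omega_q(y_q+z_q)\big]\qquad\forall q<m. \tag{11}$$

By (10), the right side is at most $0$ when $y_q$ is an even multiple of $W_{q+1}$. It is at least $W_{q+1}/2$ when $y_q$ is an odd multiple. So the intermediate value theorem lets us choose $y_m,y_{m-1},\dots,y_1$ in turn. The admissible values of $y_1$ form an open set, so we may also require that
$$\theta=W_1-y_1-k_{s_1}\notin\Theta.$$
Note that $\theta$ is less than $D$ and greater than the total spare capacity.

In the entering family of level $q$, take the initial $y_q$ units of demand, in the order of the numbering, and serve them from their second warehouses. In the leaving family, do the same with $y_q+z_q<W_q$ units. Serve all other demand from first warehouses.

Of the initial $y$ units in a family of level $q<m$, the odd locations hold $(y+\omega_q(y))/2$ and the even ones hold $(y-\omega_q(y))/2$. Hence the load of $s_{q+1}$ exceeds its capacity by
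$$\xi_{s_{q+1}}+\frac{y_q+\omega_q(y_q)}2-\frac{y_q+z_q-\omega_q(y_q+z_q)}2-y_{q+1},$$
which is zero by (11). The joint load of $s_{q+1}$ and $t_{q+1}$ exceeds their joint capacity by
$$(z_q-z_{q+1})+y_q-(y_q+z_q)-y_{q+1}+(y_{q+1}+z_{q+1})=0.$$
So every inner warehouse is exactly full.

The load of $s_1$ is $k_{s_1}+\theta$, and we set $x_{s_1\top}=-\theta$. Each spare warehouse ships its capacity to $\bot$, and $t_1$ ships the positive remainder of $d_\bot=1-D+\theta$. All equations in (3) now hold, the one for $t_1$ because the totals agree.

*The dual vector.* Set $u_{s_m}-u_{t_m}=j_m$. For $q=m-1,\dots,1$, choose $u_{s_q}$ so that location $j_q$ of the entering family is indifferent between its two warehouses. Choose $u_{t_q}$ so that location $\lceil(y_q+z_q)/W_{q+1}\rceil$ of the leaving family is indifferent.

We claim that $0<u_{s_q}-u_{t_q}<L_{q-1}$ for all $q$. This holds for $q=m$. If it holds for $q+1$, then
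$$u_{s_q}>u_{s_{q+1}}>u_{t_{q+1}}>u_{t_q},\qquad u_{s_q}-u_{t_q}<(3\nu_q+1)L_q\le L_{q-1},$$
which proves the claim.

In a family of level $q$, consecutive costs at second warehouses differ by $L_q$. The difference of $\mathbf u$ between the first and second warehouse varies by less than $L_q$. Hence the locations before the indifferent one strictly prefer their second warehouse, and those after it strictly prefer their first.

Add a constant so that $u_{t_1}=0$, and set $u_i=0$ for all spare $i$. All coordinates lie in $[0,L_0)$, so no cost $L_0$ attains a minimum. Also $I_\top(\mathbf u)=\{s_1\}$, and $I_\bot(\mathbf u)$ consists of $t_1$ and the spare warehouses. The shipments above are therefore supported on $G(\mathbf u)$, which gives $\mathbf k\in P_\theta(\mathbf u)$.

By Lemmas 1 and 2(1), $\mathbf u$ is an iterate. It is nonzero, and $j_q$ is the only indifferent location in the entering family of level $q$. So different choices of $(j_1,\dots,j_m)$ give different iterates. $\square$

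## References

[1] E. Baldwin, P.W. Goldberg, P. Klemperer, E. Lock, Solving strong-substitutes product-mix auctions, arXiv:1909.07313.

[2] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, C. Rösner, Smoothed analysis of the successive shortest path algorithm, *SIAM J. Comput.* 44 (6) (2015) 1798–1819.

[3] R. Cominetti, V. Dose, M. Scarsini, The price of anarchy in routing games as a function of the demand, arXiv:1907.10101.

[4] D. Dadush, N. Hähnle, On the shadow simplex method for curved polyhedra, *Discrete Comput. Geom.* 56 (4) (2016) 882–909.

[5] S. Fujishige, K. Murota, A. Shioura, Monotonicity in steepest ascent algorithms for polyhedral L-concave functions, *J. Oper. Res. Soc. Japan* 58 (2) (2015) 184–208.

[6] R. Hassin, The minimum cost flow problem: a unifying approach to dual algorithms and a new tree-search algorithm, *Math. Program.* 25 (1983) 228–239.

[7] M. Klimm, P. Warode, Computing all Wardrop equilibria parametrized by the flow demand, arXiv:1805.12383.

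[8] F. Liu, A greedy algorithm for solving ordinary transportation problem with capacity constraints, *Oper. Res. Lett.* 45 (4) (2017) 388–391.

[9] F. Santos, The Cayley trick and triangulations of products of simplices, *Contemp. Math.* 374 (2005) 151–177.

[10] A. Shioura, Algorithms for L-convex function minimization: connection between discrete convex analysis and other research fields, *J. Oper. Res. Soc. Japan* 60 (3) (2017) 216–243.

[11] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Math. Program.* 5 (1973) 255–266.
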